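# HOW MUCH SHARED RANDOMNESS DOES A ROBUST TEAM NEED? A COMPLETE CLASSIFICATION FOR STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team facing an adversary can correlate its actions without communicating if its members share a random seed. We determine how long this seed must be in finite stochastic games with effective horizon $T$, against a computationally unbounded adversary who observes past actions. As the seed grows, the team's guaranteed payoff climbs a finite staircase that ends at the fully correlated value. Apart from constant lengths, every step occurs at a seed length of order $\ln T$, of order $T$, or of order
$$T^{\alpha}(\ln T)^{\beta_1}(\ln\ln T)^{\beta_2}\cdots,$$
with finitely many rational exponents satisfying $0<\alpha<1$, $\beta_i\ge0$ and $\sum_i\beta_i\le1$. Conversely, every finite list of such rates is the list of steps of a game with two cooperating agents. The heights of the steps are given by a Bellman equation that charges for the mutual information between a global random variable and the joint action.

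## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning usually produces policies that the agents execute independently. This can be costly against an adversary, because the team must then be coordinated and unpredictable at once. Anonymous (n.d.) showed that the loss can be far larger in stochastic games than in normal-form games. They proposed giving all agents a global random variable, tied to their actions by a mutual information objective. They also observed that this variable can be produced from a seed agreed on before play.

Their representation result uses a continuous variable at each step. A seed is finite, and the actions computed from it gradually reveal it. How long must the seed be for the team to keep the benefit of correlation?

For repeated games the answer is known: sublinear seeds give no long-run benefit, and the benefit of linear seeds is determined by Wyner's common information (Cuff, 2013). This does not settle stochastic games. There a rare coordinated action can change the entire future, and the adversary influences how often such actions are needed.

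We give the answer for all finite stochastic games. The contributions are as follows.

- We show that a Bellman equation with a mutual information penalty determines the required seed length up to a constant factor, at any fixed accuracy and every horizon (Propositions 1 and 3).
- We prove that each game has finitely many critical seed lengths, all of the form in the abstract (Theorem 1). In particular, none lies strictly between $1$ and $\ln T$, and a sublinear one is always polynomially smaller than $T$.
- We prove that the list is exact (Theorem 2). For example, there is a fixed game in which the team guarantees asymptotically $0$ with $o(T^{2/7}\sqrt{\ln\ln T})$ shared bits, and asymptotically $1$ with any budget of larger order than $T^{2/7}\sqrt{\ln\ln T}$.

## 2 RELATED WORKS

**Correlation in adversarial teams.** Von Stengel & Koller (1997) studied teams that randomize independently, and Basilico et al. (2017) bounded their loss relative to correlated teams. Anonymous (n.d.) gave larger gaps for stochastic games. Recent work treats random sources shared by subsets of a team (Brice et al., 2026a) and reachability with no shared source (Brice et al., 2026b). These works vary who has access to randomness. We vary its amount.

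**Games with limited randomness.** **1)** For a single player in a repeated game, Neyman & Okada (2000) and Gossner & Vieille (2002) characterized the value under an entropy constraint, and Valizadeh & Gohari (2019) gave convergence rates. **2)** For a team in a repeated game, Cuff (2013, Lemma III.1) found the exact tradeoff between rate and payoff. We use the entropy argument of the first line of work. We also use the soft covering method of Wyner (1975), in the one-shot form found in Cuff (2013). **3)** Against efficient adversaries, pseudorandom generators change the problem; see Hubáček et al. (2016).

**Asymptotics of stochastic games.** Bewley & Kohlberg (1976) used real algebraic geometry to prove that discounted values converge. Mutual information is not semialgebraic, so their method does not apply directly. We separate out its logarithmic factors and approximate the remaining problem by polyhedral cones. That step is a uniform version of the polyhedrality of logarithmic limit sets (Alessandrini, 2013). Our examples adapt the Big Match (Blackwell & Ferguson, 1968) and the hide-or-run game (see de Alfaro et al., 2007).

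## 3 ROBUST TEAMS WITH A SHARED SEED

### 3.1 Problem Statement

A *team game* has a finite state set $\mathcal S$, an initial state $s_1$, agents $1,\dots,n$, and an adversary. In state $s$, the agents choose a joint action $a\in\mathcal A(s)=\prod_i\mathcal A_i(s)$, and the adversary simultaneously chooses $j\in\mathcal J(s)$. All action sets are finite. The team receives $r(s,a,j)\in[0,1]$, and the next state is $s'\sim P(\cdot\mid s,a,j)$. At step $\tau$, everyone knows the history $h_\tau$ of states and past actions.

For a horizon $T>1$, put $\lambda=1/T$ and $\gamma=1-\lambda$. The payoff is
$$\mathbb E\sum_{\tau\ge1}\lambda\gamma^{\tau-1}r_\tau .$$

In a *$B$-bit policy*, the agents share a uniform seed $Z\in\{0,1\}^B$ and draw their actions independently from distributions $\pi_i(\cdot\mid Z,h_\tau)$. Private coins, memory and computation are free. The adversary knows the policy but not $Z$.

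Let $V_T(B)$ be the supremum of the payoffs that $B$-bit policies guarantee against all adversaries. The seed length needed for a target $w$ is
$$B_w(T)=\min\{B\ge1:V_T(B)\ge w\}.$$
If the team acts as a single player, it has a value $V_T^{cor}\ge V_T(B)$. This converges to a limit $v_{cor}$ as $T\to\infty$ (Bewley & Kohlberg, 1976).

We write $f\asymp g$ if $f/g$ stays between positive constants for large $T$, and $f\ll g$ if $f/g\to0$. The letter $C$ denotes constants depending only on the game. Information is measured in nats.

### 3.2 Mutual Information as the Price of Correlation

A *mixture* $\chi$ at a state consists of a global variable $z$ with probabilities $\omega_z$, together with product distributions $p_z$ on joint actions. Put
$$\bar p=\sum_z\omega_zp_z,\qquad I(\chi)=I(z;a)=H(\bar p)-\sum_z\omega_zH(p_z).$$
By Carathéodory's theorem, $|\mathcal A(s)|+1$ values of $z$ suffice to reproduce both $\bar p$ and $I(\chi)$. We fix this number. For a price $\mu>0$, define
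$$(\Phi u)(s)=\max_\chi\Big[\min_j\mathbb E_{a\sim\bar p}\big(\lambda r(s,a,j)+\gamma u(s')\big)-\mu I(\chi)\Big].\tag{1}$$
This operator is a monotone $\gamma$-contraction that preserves $[0,1]^{\mathcal S}$. Let $U_T(\mu)$ be the value of its fixed point at $s_1$.

**Proposition 1.** *$V_T(B)\le U_T(\mu)+\mu B$.*

*Proof.* Fix a $B$-bit policy, and let $u$ be the fixed point. After each history, the posterior of $Z$ defines a mixture $\chi_\tau$. By (1), the adversary can choose $j$ so that
$$\mathbb E[\lambda r_\tau+\gamma u(s_{\tau+1})\mid h_\tau]\le u(s_\tau)+\mu I(\chi_\tau).$$
Multiplying by $\gamma^{\tau-1}$ and summing bounds the payoff by $u(s_1)+\mu\sum_\tau I(Z;a_\tau\mid h_\tau)$. By the chain rule, the last sum is at most $H(Z)\le B$. □

### 3.3 From Mutual Information to a Seed

We first separate the algebraic and logarithmic parts of the information. Fix a mixture at each state, and let $\psi(x,y)=x\ln(x/y)-x+y\ge0$. For each triple $e=(s,z,a)$, put
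$$I_e=\omega_z\psi(p_z(a),\bar p(a)),\qquad \Delta_e=\omega_z\frac{(p_z(a)-\bar p(a))^2}{p_z(a)+\bar p(a)},\qquad R_e=\frac{p_z(a)}{\bar p(a)}.$$
All three are set to zero if $\omega_z\bar p(a)=0$. The information at a state is the sum of its terms $I_e$, and
$$C^{-1}I_e\le\Delta_e\big(1+\ln\max(1,R_e)\big)\le CI_e.\tag{2}$$
Indeed, the ratio of the middle expression to $I_e$ extends to a positive continuous function of $R_e\in[0,\infty)$ that tends to $1$ at infinity.

Let $F_{w,T}$ be the set of vectors $(b_e,\rho_e)_e$, with $b_e>0$ and $\rho_e\ge1$, for which there exist mixtures and $u\in\mathbb R^{\mathcal S}$ satisfying $u(s_1)\ge w$, $R_e\le\rho_e$ for all $e$, and
$$u(s)\le\mathbb E_{a\sim\bar p}\big(\lambda r(s,a,j)+\gamma u(s')\big)-c_s\quad\text{for all }s,j,\qquad c_s=\sum_{e\text{ at }s}\frac{\Delta_e}{b_e}.\tag{3}$$
By the Tarski–Seidenberg theorem, this family is semialgebraic jointly in $(w,T,b,\rho)$. Define
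$$D_w(T)=\inf_{(b,\rho)\in F_{w,T}}\max\Big\{1,\ \max_e b_e(1+\ln\rho_e)\Big\}.$$

**Proposition 2.** *Let $w\ge0$, $0<\varepsilon\le1$, $D\ge1$ and $(b,\rho)\in F_{w,T}$. Suppose that every $e$ satisfies $b_e(1+\ln\rho_e)\le D$ or $b_e\le\varepsilon^2$. Then $V_T(B)\ge w-C\varepsilon$ whenever $B\ge CD/\varepsilon^2$.*

The policy reads the global variables from a table selected by the seed. The second alternative lets it ignore events that are expensive but unlikely ever to occur. The derivation is in Appendix A.1.

**Proposition 3.** *For $\mu,\varepsilon\in(0,1]$, we have $V_T(B)\ge U_T(\mu)-\varepsilon$ whenever $B\ge C/(\varepsilon^2\mu)$. Moreover, for $w>0$,*
$$C^{-1}\varepsilon\,D_{w-\varepsilon}(T)\le B_w(T)\le C\varepsilon^{-2}D_{w+\varepsilon}(T).\tag{4}$$

*Proof.* Take the fixed point of (1) and its optimal mixtures. Set $\rho_e=\max(1,R_e)$ and $b_e=C/(\mu(1+\ln\rho_e))$. By (2), condition (3) holds, so
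$$U_T(\mu)\ge w\quad\Longrightarrow\quad D_w(T)\le C/\mu.\tag{5}$$
Proposition 2, with $\varepsilon$ rescaled, gives the first claim and the right inequality in (4). For the left inequality, apply Proposition 1 and (5) with $\mu=\varepsilon/B_w(T)$. □

## 4 CLASSIFICATION OF SEED LENGTHS

### 4.1 The Robust Value Is a Staircase

Let $\ln_i$ denote the $i$-fold iterated logarithm. A rate is *admissible* if it equals $\ln T$, equals $T$, or has the form
$$T^\alpha\prod_{i=1}^d(\ln_iT)^{\beta_i},\qquad \alpha\in\mathbb Q\cap(0,1),\quad \beta_i\in\mathbb Q_{\ge0},\quad\sum_i\beta_i\le1.\tag{6}$$

**Theorem 1.** *For every team game there are $N\ge0$, admissible rates $m_1\ll\dots\ll m_N$, and numbers $0\le v_0<\dots<v_N=v_{cor}$ such that*
$$B_w(T)=O(1)\ \text{ for }w<v_0,\qquad B_w(T)\asymp m_i(T)\ \text{ for }v_{i-1}<w<v_i.$$
*Put $m_0=1$ and $m_{N+1}=\infty$. Every budget with $m_i\ll B(T)\ll m_{i+1}$ satisfies*
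$$\lim_{T\to\infty}V_T(B(T))=\lim_{T\to\infty}U_T(1/B(T))=v_i.$$

We call $m_1,\dots,m_N$ the *thresholds* of the game.

### 4.2 Deriving the Thresholds

We pass to the coordinates $t=\ln T$, $x_e=\ln b_e$ and $y_e=\ln\rho_e$. A *cone* will mean a rational polyhedral cone in $[0,\infty)\times\mathbb R^k$ that contains a point with positive first coordinate. For a union $K$ of cones, $K_t$ denotes its slice at first coordinate $t$.

**Proposition 4.** *Let $F_{w,T}\subset(0,\infty)^k$ be a semialgebraic family. There is a finite collection of cones with the following property. For every $w$, some subcollection has a union $K$ such that the Hausdorff distance between $\ln F_{w,T}$ and $K_{\ln T}$ is bounded for large $T$.*

Logarithms are taken coordinatewise, and two empty sets have distance zero. The next statement is the source of the iterated logarithms.

**Proposition 5.** *Let $K$ be a cone with coordinates $(t,x_1,\dots,x_k,y_1,\dots,y_k)$ on which $y\ge0$. Define*
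$$f(t)=\inf_{(x,y)\in K_t}\max\Big\{0,\ \max_e\big[x_e+\ln(1+y_e)\big]\Big\}.$$

*(a) We have $f(t)=\alpha t+\sum_{i=1}^k\beta_i\ln_it+O(1)$, where $\alpha$ and the $\beta_i$ are nonnegative rationals and $\sum_i\beta_i\le1$.*

*(b) Suppose $f(t)-\ln t\to-\infty$. For every $M$ there is $M'$ such that, for all large $t$, some point of $K_t$ satisfies, for each $e$, either $x_e\le-M$ or $x_e+\ln(1+y_e)\le M'$.*

The derivations are in Appendices A.2 and A.3.

*Proof of Theorem 1.* Let $0<w<v_{cor}$. Every joint distribution is a mixture of pure actions, so $U_T(\mu)\ge V_T^{cor}-C\mu T$. Taking $\mu$ to be a small multiple of $1/T$ in (5) gives $D_w(T)=O(T)$.

Apply Proposition 4 to the family of Section 3.3. Since $\rho\ge1$, scaling shows that $y\ge0$ on every cone used. The objective in Proposition 5 is Lipschitz on $y\ge0$. Hence $\ln D_w(T)$ equals, up to $O(1)$, the minimum of the corresponding functions $f(\ln T)$. By part (a),
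$$D_w(T)\asymp T^\alpha\prod_i(\ln_iT)^{\beta_i},$$
and only finitely many exponent vectors occur as $w$ varies.

These rates are totally ordered, and $D_w$ is nondecreasing in $w$. So, after removing finitely many points, $(0,v_{cor})$ splits into open intervals with strictly increasing rates. On each interval, (4) gives $B_w\asymp D_w$.

The bound $D_w=O(T)$ forces $\alpha\le1$, and forces $\beta=0$ when $\alpha=1$. If $\alpha=0$, the rate is either $\ln T$ or $o(\ln T)$. In the latter case, apply part (b) to a cone attaining the minimum. Given $\varepsilon$, choose $M$ so large that nearby points of $F_{w,T}$ have $b_e\le\varepsilon^2$ wherever $x_e\le-M$. Proposition 2 then guarantees $w-C\varepsilon$ with a number of bits independent of $T$. Thus the rate on that interval is $1$.

This proves the claims about $B_w$, which imply the limit for $V_T$. The limit for $U_T$ follows from Propositions 1 and 3. □

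The proof also works without private coins: restrict every $p_z$ to be a point mass. With $n=1$, Theorem 1 therefore also describes the total number of random bits needed in an ordinary two-player zero-sum stochastic game.

**Comparison with existing works.**

- The repeated-game characterizations of Neyman & Okada (2000) and Cuff (2013) concern the threshold $T$. All the other thresholds have rate zero per step.
- Anonymous (n.d.) reward the mutual information between the global variable and each agent's action, to encourage its use during learning. Equation (1) shows that the information in the *joint* action measures how fast the seed is consumed.

## 5 EVERY ADMISSIBLE RATE OCCURS

**Theorem 2.** *Every finite list $m_1\ll\dots\ll m_N$ of admissible rates is the list of thresholds of a team game with two agents. For a single rate of the form (6), the game can have deterministic transitions, rewards in $\{0,1\}$, $v_0=0$ and $v_1=1$.*

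It suffices to treat one rate. For a list, begin with a chance move that selects one of the corresponding games uniformly. The same seed can be used in whichever game is selected, so the values average, up to $O(1/T)$.

The idea is as follows. Hiding the time of a joint move among $L$ steps costs about $\ln L$ bits. If being caught merely forces a task costing $\ln T$ bits, then $L\approx\ln T$ is enough, and the cost falls to $\ln\ln T$. Nesting gives the higher iterated logarithms. A second construction takes geometric means.

Let $\top$ and $\bot$ be absorbing states with rewards $1$ and $0$. We will use one information bound repeatedly. Suppose the two agents each choose a bit. Let $\delta$ be the probability that both choose a specified bit, and $\nu$ the probability that they disagree. Data processing gives
$$I(\chi)\ge I(a_1;a_2)\ge\psi(\delta,y)\ge\delta\big(\ln(\delta/y)-1\big)\quad\text{for some }y\le(\delta+\nu)^2,\tag{7}$$
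where $y$ is the product of the two marginal probabilities of that bit.

### 5.1 Gadgets and Certificates

Fix a rate $m$ as in (6) and $\eta\in(0,1/4)$. Put $\mu=c/m(T)$ for a constant $c>0$, so that $\lambda\ll\mu=T^{-\alpha+o(1)}$. Implied constants below do not depend on $c$, although the required size of $T$ may.

A *gadget* is a finite set of states with a designated entry. Its transitions lead within the gadget, to $\top$ or $\bot$, or to a formal exit.

A *lower certificate* is a function $d$ on its states, with $d(\text{exit})=0$, that has the following property. For every constant $\kappa$ such that $u=\kappa+d$ takes values in $[\eta,1-\eta]$, we have $\Phi u\ge u$ at all states of the gadget. Here $u(\top)=1$ and $u(\bot)=0$. An *upper certificate* satisfies the reverse inequality. The *size* of a certificate is $|d(\text{entry})|$.

A gadget has *gain* $g$ if it has both kinds of certificate with $d(\text{entry})\asymp g$ and $\max|d|\to0$. It has *loss* $g$ if the same holds with $-d(\text{entry})\asymp g$. We check certificates using
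$$(\Phi u-u)(s)=\max_\chi\Big[\min_j\mathbb E\big(u(s')-u(s)+\lambda(r-u(s'))\big)-\mu I(\chi)\Big].\tag{8}$$
For fixed $\chi$ and $j$, we call the expectation minus $\mu I(\chi)$ the *drift*. The term $\lambda(r-u(s'))$ lies in $[-\lambda,0]$ when $r=0$, and in $[0,\lambda]$ when $r=1$.

**STEP has gain $\lambda$.** This is one state with reward $1$ that leads to the exit. Size $\eta\lambda$ gives a lower certificate. Any size at least $\lambda$ gives an upper certificate.

**BIT has loss $\mu$.** This is one state with reward $0$, in which both agents and the adversary choose bits. Disagreement between the agents leads to $\bot$. Otherwise play stays if their bit equals $j$, and exits if it does not. Write $d(\text{entry})=-x$.

For $x=2\mu$, a shared fair bit gives drift at least $\mu-\lambda-\mu\ln2\ge0$.

For $x=\mu/10$, let the adversary choose the bit on which agreement is more likely. Let $\delta\le1/2$ be the probability of agreement on the other bit. The drift is at most $\delta x-\eta\nu-\mu I$. This is nonpositive if $\nu\ge\delta/10$. Otherwise (7) gives $I\ge\psi(\delta,0.61\delta)\ge\delta/10$, and it is again nonpositive.

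**LOG$(G)$ has loss $\mu\ln(L/\mu)$ if $G$ has loss $L$ and $\mu\ll L\ll\mu^2/\lambda$.** The entry has reward $0$, and all three players choose bits. Disagreement between the agents leads to $\bot$. The other transitions are:

| | $j=0$ | $j=1$ |
|---|---|---|
| both agents choose $0$ | stay | exit |
| both agents choose $1$ | exit | pass through $G$, then exit |

Extend a certificate of $G$, whose size we also call $L$, by $d(\text{entry})=-x$. Let $\delta$ be the probability that both agents choose $1$.

For the lower certificate, use a shared bit with $\delta=\mu/L$, and put $x=2\mu(1+\ln(1/\delta))$. We have $I\le\delta(1+\ln(1/\delta))$. The drift is at least $\mu\delta-\lambda$ against $j=0$, and at least $x-\mu-\mu\ln2-\lambda$ against $j=1$. Both are nonnegative.

For the upper certificate, put $x=\frac\mu2\ln(L/\mu)$. If $\delta\ge x/L$, then $j=1$ gives drift at most $x-\delta L\le0$. Otherwise take $j=0$, with drift at most $\delta x-\eta\nu-\mu I$. This is nonpositive if $\nu\ge\delta/10$. In the remaining case it is nonpositive because (7) gives
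$$I\ge\delta\ln\frac1{4\delta}\ge\delta\ln\frac L{4x}\ge\frac\delta2\ln\frac L\mu .$$

**MEAN$(G_1,\dots,G_k)$ takes geometric means.** Here $k\ge2$, and there are two versions.

- In the gain version, each $G_j$ is a gain gadget or $\top$, the entry has reward $1$, and we put $\sigma=1$.
- In the loss version, each $G_j$ is a loss gadget or $\bot$, the entry has reward $0$, and we put $\sigma=-1$.

At the entry, agent 1 chooses $i\in\mathbb Z_k$ and the adversary chooses $j\in\mathbb Z_k$. Agent 2 has no choice. If $i=j$, play enters a separate copy of $G_j$, whose exit returns to the entry. If $i=j+1$, play exits. Otherwise it stays.

Take certificates of the same kind for the $G_j$, with sizes $L_j$. A move to an absorbing state changes $u$ by an amount between $\eta$ and $1$. For such an argument, let $L_j$ be whichever endpoint bounds the change in the required direction. Put $g=(\prod_jL_j)^{1/k}$.

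Set $d(\text{entry})=\sigma x$, and shift each inner certificate by $\sigma x$. The change in $u$ at the entry is bounded, in the required direction, by
$$\sigma\big(L_j\mathbf 1[i=j]-x\mathbf 1[i=j+1]\big).$$
Since $\prod_j(L_j/g)=1$, there are probability vectors $p,q$ with $p_{j+1}g=p_jL_j$ and $q_{j-1}g=q_jL_j$. If agent 1 plays $p$ with a private coin, then $I=0$ and the expected change against $j$ is $\sigma p_{j+1}(g-x)$. If the adversary plays $q$, the expected change against $i$ is $\sigma q_{i-1}(g-x)$.

By (8), $x=g$ gives the lower certificate in the gain version and the upper certificate in the loss version. The choice $x=2g$ gives the other certificate, provided all entries of $p$ and $q$ are at least $\lambda/g$. Following the recursions from a largest entry shows that this holds when
$$g\prod_j\min(1,L_j/g)\ge k\lambda.\tag{9}$$
Condition (9) holds if exactly one $L_j$ is below $g$ and that one is at least $k\lambda$. It also holds if all $L_j=T^{-\alpha+o(1)}$. Wherever we need it below, one of these two cases applies.

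### 5.2 Intermediate Rates

Put $A_1=\mathrm{MEAN}(\mathrm{BIT},\bot)$ and $A_{l+1}=\mathrm{MEAN}(\mathrm{BIT},A_l)$. Then $A_l$ has loss $\mu^{1-2^{-l}}$. Fix $l$ with $\alpha(1+2^{-l})<1$, so that LOG applies to $A_l$. Define
$$H_0=\mathrm{BIT},\qquad H_1=\mathrm{LOG}(A_l),\qquad H_{i+1}=\mathrm{LOG}(H_i)\quad(i\ge1).$$
For $i\ge1$, the gadget $H_i$ has loss $\mu\ln_iT$.

Put $\beta_0=1-\sum_{i\ge1}\beta_i$. Let $H$ be the MEAN of copies of the $H_i$, with multiplicities proportional to $\beta_i$. Its loss is
$$\mu\prod_{i\ge1}(\ln_iT)^{\beta_i}=c\lambda^\alpha .$$

Write $\alpha=k_-/k_+$ with integers $k_\pm\ge2$, and define two more gadgets.

- $G^-=\mathrm{MEAN}(H,\bot,\dots,\bot)$ has $k_-$ arguments. Its loss is $c^{1/k_-}\lambda^{1/k_+}$.
- $G^+=\mathrm{MEAN}(\mathrm{STEP},\top,\dots,\top)$ has $k_+$ arguments. Its gain is $\lambda^{1/k_+}$. Here we use size $k_+\lambda$ for the upper certificate of STEP.

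The game starts at the entry of $G^+$. The exit of each of $G^\pm$ is the entry of the other. This game does not depend on $T$, $c$ or $\eta$.

Given certificates $d^\pm$ of the same kind, with sizes $x^\pm$, put
$$u=\kappa+d^-\ \text{ on }G^-,\qquad u=\kappa-x^-+d^+\ \text{ on }G^+.$$
The exit value of $G^+$ is the one its certificate assumes. The actual exit value of $G^-$ is $\kappa-x^-+x^+$.

For small $c$, the lower certificates have $x^+\ge x^-$. Take $\kappa=1-2\eta$. Monotonicity gives $\Phi u\ge u$ everywhere, and hence $U_T(c/m)\ge1-2\eta$.

For large $c$, the upper certificates have $x^+\le x^-$. Taking $\kappa=2\eta$ gives $U_T(c/m)\le2\eta$ in the same way.

Since $\eta$ is arbitrary, Propositions 1 and 3 give $B_w\asymp m$ for every $w\in(0,1)$.

### 5.3 The Two Extreme Rates

In both games below, all three players choose bits. A uniformly random $j$ holds the team to $1/2$.

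**Rate $T$.** Take one state, with reward $1$ exactly when $a_1=a_2\ne j$. The correlated value is $1/2$, and the best product distribution guarantees $1/4$. Since $I(\chi)\ge I(a_1;a_2)$, Pinsker's inequality gives
$$U_T(\mu)\le\tfrac14+\max_{I\ge0}\big(\sqrt{I/2}-\mu TI\big)=\tfrac14+\frac1{8\mu T}.$$
By Proposition 1, every $w\in(1/4,1/2)$ needs $\Omega(T)$ bits. So $T$ is the only threshold.

**Rate $\ln T$.** Take one nonabsorbing state. If both agents choose $0$, the reward is $j$ and play stays. If both choose $1$, the reward is $1-j$ from that step on. If they disagree, it is $0$ from that step on. Let $u=\kappa$ at the nonabsorbing state.

A shared bit that equals $1$ with probability $\lambda$ gives drift at least
$$\lambda(1-2\kappa)-\lambda^2-\mu\lambda(1+\ln T).$$
Thus $U_T(c/\ln T)\ge\kappa$ for large $T$ whenever $0<c<1-2\kappa$.

Now take $\kappa=\eta$ and $\mu=2/\ln T$, and let $\delta$ be the probability that both agents choose $1$. If $\delta\ge\lambda/\eta$, then $j=1$ gives nonpositive drift. Otherwise $j=0$ gives drift at most $\delta-\eta\nu-\mu I$. This is nonpositive if $\nu\ge\delta/\eta$. If $\nu<\delta/\eta$, it is nonpositive because (7) gives
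$$I\ge\delta\big(\ln(\eta^3T/4)-1\big)\ge\tfrac\delta2\ln T.$$
Hence $U_T(2/\ln T)\le\eta$ for large $T$. Propositions 1 and 3 give $B_w\asymp\ln T$ for every $w\in(0,1/2)$. This completes the proof of Theorem 2. □

## 6 CONCLUSION AND DISCUSSIONS

We determined exactly which orders of seed length a team can need in a finite discounted stochastic game. The whole gap between independent and correlated play can be closed by a vanishing number of bits per step, and a mutual information penalty identifies how many are needed.

The results concern an unbounded adversary who sees past actions but not the seed. They do not determine $B_w$ at the finitely many targets $w=v_i$, or the leading constants at a threshold. Natural next questions are whether a classification survives under partial observation, and whether (1) can be solved efficiently from samples.

## REFERENCES

D. Alessandrini. Logarithmic limit sets of real semi-algebraic sets. *Advances in Geometry*, 13, 2013.

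Anonymous. Robust multi-agent reinforcement learning driven by correlated equilibrium. Manuscript under double-blind review, n.d.

N. Basilico, A. Celli, G. De Nittis, and N. Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. In *AAAI*, 2017.

T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1, 1976.

D. Blackwell and T. S. Ferguson. The Big Match. *Annals of Mathematical Statistics*, 39, 1968.

L. Brice, T. A. Henzinger, and K. S. Thejaswini. Dicey games: Shared sources of randomness in distributed systems. arXiv:2601.18303, 2026a.

L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026b.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59, 2013.

L. de Alfaro, T. A. Henzinger, and O. Kupferman. Concurrent reachability games. *Theoretical Computer Science*, 386, 2007.

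O. Gossner and N. Vieille. How to play with a biased coin? *Games and Economic Behavior*, 41, 2002.

P. Hubáček, M. Naor, and J. Ullman. When can limited randomness be used in repeated games? *Theory of Computing Systems*, 59, 2016.

A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 30, 2000.

M. Valizadeh and A. Gohari. Playing games with bounded entropy: Convergence rate and approximate equilibria. arXiv:1902.03676, 2019.

L. van den Dries and P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11, 2002.

B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21, 1997.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

## A APPENDIX

### A.1 Derivation of Proposition 2

We may assume $6|\mathcal S|\varepsilon\le1$. Stop the game independently with probability $\lambda$ after each step. The payoff is then the expected reward at the last step.

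**A finite table.** Take mixtures witnessing (3), and let the team play the stationary correlated policy $\bar p$. Against every adversary, telescoping gives
$$\mathbb E\sum_\tau\gamma^{\tau-1}(\lambda r_\tau-c_{s_\tau})\ge w\ge0.$$
So the payoff is at least $w$, and the expected number of visits to $s$ is at most $\min(T,1/c_s)$.

Put $n_s=\lfloor\min(T,1/c_s)/\varepsilon\rfloor$, so that $n_sc_s\le1/\varepsilon$. For each $s$, draw $n_s$ independent pairs $(z,a)$ from its mixture. At the $l$-th visit to $s$, play the $l$-th action drawn, or a fixed action if the list is exhausted. By Markov's inequality, this guarantees $w-|\mathcal S|\varepsilon$.

Write the table as $(\mathbf z,\mathbf a)$. Let $Q$ be the law of $\mathbf a$, and $Q_{\mathbf z}$ its conditional law.

**The likelihood ratio.** Call $e$ *rare* if $b_e\le\varepsilon^2$ and $R_e\ge2$. A rare triple has $\omega_zp_z(a)\le6\Delta_e$. The expected number of rare entries in the table is therefore at most
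$$6\varepsilon^2\sum_sn_sc_s\le6|\mathcal S|\varepsilon.$$
Every other triple has $I_e\le CD\Delta_e/b_e$, by (2).

Let $\iota$ be the sum of $\ln R_e$ over the entries that are not rare. One entry at $s$ contributes, in expectation,
$$\sum_{e\text{ at }s,\text{ not rare}}\big[I_e+\omega_z(p_z(a)-\bar p(a))\big]\le CDc_s.$$
Here we used that the differences sum to zero over all triples at $s$ and are positive on rare ones. Thus $\mathbb E\iota\le CD/\varepsilon$.

Each entry contributes a factor of at most $1+\Pr(\text{the entry is rare})$ to $\mathbb E\exp(-\iota)$. Hence $\mathbb E\max(0,-\iota)\le\mathbb E\exp(-\iota-1)\le1$. Markov's inequality, applied to the positive part of $\iota$, now gives
$$\Pr\big[Q_{\mathbf z}(\mathbf a)>\Lambda Q(\mathbf a)\big]\le(6|\mathcal S|+1)\varepsilon,\qquad\Lambda=\exp(CD/\varepsilon^2).\tag{10}$$

**Soft covering.** Draw $M=2^B$ independent copies $\mathbf z^1,\dots,\mathbf z^M$, and let $\widehat Q=M^{-1}\sum_lQ_{\mathbf z^l}$. Split each $Q_{\mathbf z}(\mathbf a)$ according to whether it exceeds $\Lambda Q(\mathbf a)$. The average of the small parts has variance at most $\Lambda Q(\mathbf a)^2/M$. The large parts have expected total mass bounded by (10). Therefore
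$$\mathbb E\|\widehat Q-Q\|_1\le\sqrt{\Lambda/M}+C\varepsilon.$$
If $B\ge CD/\varepsilon^2$ with $C$ large enough, we can fix copies with $\|\widehat Q-Q\|_1\le C\varepsilon$.

Let the seed select one copy. At each visit, the agents read the next $z$ and privately sample their factors of $p_z$. This is a $B$-bit policy, and it is equivalent to reading a table with law $\widehat Q$. Against a fixed adversary, the expected payoff given the table lies in $[0,1]$. Replacing $Q$ by $\widehat Q$ therefore costs at most $C\varepsilon$. □

### A.2 Derivation of Proposition 4

We use the semialgebraic case of the preparation theorem of van den Dries & Speissegger (2002):

> For semialgebraic functions $\phi_1,\dots,\phi_k$ on $\mathbb R^l\times\mathbb R$, there is a finite semialgebraic cover such that, on each piece, $\phi_i(v,\xi)=a_i(v)\,|\xi-\vartheta(v)|^{q_i}\,u_i(v,\xi)$. Here $q_i\in\mathbb Q$, the functions $a_i,\vartheta,u_i$ are semialgebraic, $\xi\ne\vartheta(v)$, and $|u_i-1|<1/2$.

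We prove the proposition for all families $\phi(X_{w,T})$, where $X\subset\mathbb R^2\times\mathbb R^d$ and $\phi:X\to(0,\infty)^k$ are semialgebraic. The proof is by induction on $d$.

If $d=0$, prepare $\phi$ in the variable $T$. For fixed $w$, one piece contains $(w,T)$ for all large $T$. Eventually either none of these points lies in $X$, or all do and $\ln\phi=q\ln T+O(1)$. The finitely many rays generated by the vectors $(1,q)$ suffice.

If $d>0$, prepare $\phi$ in the last variable $\xi$. Decompose $X$ into semialgebraic cells, each inside one piece and with $\xi-\vartheta(v)$ of constant sign. It suffices to treat one cell. If the cell is a graph, apply induction to its base.

Otherwise $|\xi-\vartheta(v)|$ ranges over an interval $(g(v),g'(v))$. After subdividing the base, $g$ is either positive or identically zero, and $g'$ is either finite or identically infinite. On the cell,
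$$\ln\phi=\ln a(v)+q\ln|\xi-\vartheta(v)|+O(1).$$
Apply induction to $(a,g,g')$ on the base, omitting a zero or infinite endpoint and its inequality below. This gives cones $K$ in coordinates $(t,A,G,G')$.

Every cone that is used satisfies $G\le G'$. Otherwise, large multiples of one of its points with $t>0$ would be arbitrarily far from the set it approximates. Replace each such $K$ by the cone
$$\{(t,A+qy):(t,A,G,G')\in K,\ G\le y\le G'\}.$$
Nonempty intervals whose endpoints are within bounded distance are within bounded Hausdorff distance. So these cones have the required property. □

### A.3 Derivation of Proposition 5

Put $x_0=y_0=0$, $\ell_0=t$ and $\ell_i=\ln_it$. Write the points of $K$ as nonnegative combinations of fixed rational generators, with coefficient vector $\theta$. Then $t(\theta)$, $x_e(\theta)$ and $y_e(\theta)$ are rational linear forms. Define
$$c_e(\theta)=\ln(1+y_e(\theta)),\qquad\zeta(\theta)=\max_{0\le e\le k}\big[x_e(\theta)+c_e(\theta)\big].$$
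Clearly $0\le f(t)=O(t)$. Since the forms $y_e$ have nonnegative coefficients,
$$0\le\theta'\le O(1)\,\theta\quad\Longrightarrow\quad c_e(\theta')\le c_e(\theta)+O(1).\tag{11}$$

Fix a sequence $t\to\infty$, and pass to subsequences as needed. A sequence of vectors $\theta\ge0$ is *good* if $t(\theta)=t$ and $\zeta(\theta)=f(t)+O(1)$.

**Support reduction.** For given numbers $c_e$, consider the system
$$t(\theta)=t,\qquad x_e(\theta)+c_e+\sigma_e=z\quad(0\le e\le k),\qquad\theta,\sigma\ge0,\tag{12}$$
with $z$ either fixed or unknown. Given a solution, suppose the homogeneous system has a nonzero solution whose $(\theta,\sigma)$-part is supported within the current support. Move in both directions along it, by the largest common step that keeps $(\theta,\sigma)$ nonnegative. Both resulting vectors $(\theta,\sigma)$ are at most twice the old one, and one has smaller support.

After boundedly many such steps, the solution is determined by its support. It is then one of finitely many rational linear functions of the data in (12).

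**Step 1: some good sequence is $O(t)$.** Take a good $\theta$. Put $c_e=\min(c_e(\theta),t)$ and fix $z=\zeta(\theta)$. Support reduction gives $\theta'\le O(1)\theta$ with $\theta'=O(t)$. Then
$$c_e(\theta')\le\min(c_e(\theta),\ln t)+O(1)\le c_e+O(1),$$
so $\theta'$ is good.

**Step 2: if $\theta$ is good, so is some fixed rational linear function of $(t,c(\theta))$.** Apply support reduction with $c=c(\theta)$ and $z$ unknown, starting from $z=\zeta(\theta)$. At each step, (11) shows that both new values of $z$ are at least $f(t)-O(1)$. Their average is the previous value, so both are also at most $f(t)+O(1)$. By (11), the final vector is good. Along a subsequence, the linear function is fixed.

**Step 3: expansion and truncation.** For every $i$ there is a good sequence of the form
$$\theta=\sum_{l=0}^ia_l\ell_l+O(\ell_{i+1}),\tag{13}$$
with fixed rational vectors $a_l$. Step 1 is the case $i=-1$. Given (13), each $y_e(\theta)$ either has order $\ell_l$ for some $l\le i$, or is $O(\ell_{i+1})$. Accordingly, $c_e(\theta)$ is $\ell_{l+1}+O(1)$ or $O(\ell_{i+2})$. Step 2 then gives an expansion for $i+1$.

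Take (13) with $i=k$. The *level* of $e$ is the least $l$ with $y_e(a_l)\ne0$, if there is one. At most $k$ indices have a level, so some $m\in\{0,\dots,k\}$ is the level of none. Define, for all large $t$,
$$\theta^*=\sum_{l=0}^ma_l\ell_l,\qquad c_e^*=\begin{cases}\ell_{l+1}&\text{if }e\text{ has level }l<m,\\0&\text{otherwise.}\end{cases}$$
In each coordinate of (13), the first nonzero coefficient is positive. So $\theta^*\ge0$ for large $t$. We also have $t(\theta^*)=t$ and $c_e(\theta^*)=c_e^*+O(1)$. Along the sequence,
$$c_e^*-O(1)\le c_e(\theta)\le c_e^*+O(\ell_{m+2}).\tag{14}$$

The function $g=\max_e[x_e(\theta^*)+c_e^*]$ is eventually a fixed linear combination of $\ell_0,\dots,\ell_m$. We have shown that
$$f\le g+O(1)\ \text{ for all large }t,\qquad f=g+O(\ell_{m+1})\ \text{ along the sequence}.\tag{15}$$

**Step 4: duality.** Pass to a subsequence on which each coordinate of $\theta$, and each slack $\zeta(\theta)-x_e(\theta)-c_e(\theta)$, is bounded or tends to infinity. Let $W$ be the space of vectors supported on the unbounded coordinates. Let $E$ be the nonempty set of indices with bounded slack.

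No $d\in W$ has $t(d)=0$ and $x_e(d)<0$ for all $e\in E$. Otherwise, take $\kappa\to\infty$ more slowly than all unbounded coordinates and slacks. Then $0\le\theta+\kappa d\le2\theta$, and by (11) the objective falls by an unbounded amount. This contradicts goodness.

Gordan's theorem of the alternative now gives a rational probability vector $\pi$ on $E$ and a rational $\alpha$ with $\sum_e\pi_ex_e(d)=\alpha t(d)$ on $W$. Averaging over $E$ yields
$$f(t)=\alpha t+\sum_e\pi_ec_e(\theta)+O(1)$$
along the subsequence.

By (14) and (15), the functions $g$ and $\alpha t+\sum_e\pi_ec_e^*$ differ there by $O(\ell_{m+1})$. Both are combinations of $\ell_0,\dots,\ell_m$, so they coincide. The left inequality in (14) then gives $f=g+O(1)$ along the subsequence. Since $\pi$ is a probability vector and $f\ge0$, the function $g$ has the form claimed in (a).

**Step 5: all large $t$.** Suppose that $f-g\to-\infty$ along another sequence. Steps 1–4 applied to it give a combination $\tilde g$ of the $\ell_i$ with $f\le\tilde g+O(1)$ for all large $t$, and with $\tilde g-g\to-\infty$ along a subsequence. The latter then holds as $t\to\infty$, which contradicts $f=g+O(1)$ on the first subsequence. Together with (15), this proves (a).

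**Part (b).** Take a good sequence $\theta=a_0t+O(\ln t)$ from (13). Then $a_0\ge0$ and $t(a_0)=1$. Since $f=o(t)$, we also have $x_e(a_0)\le0$ for every $e$. If $y_e(a_0)>0$, then
$$x_e(\theta)\le f(t)-\ln t+O(1)\to-\infty.$$
Fix one member $\theta^\circ$ of the sequence, at time $t^\circ$, for which all these $x_e$ are at most $-M$.

For $t\ge t^\circ$, use $\theta^\circ+(t-t^\circ)a_0$. No $x_e$ increases with $t$. If $y_e(a_0)>0$, then $x_e\le-M$ throughout. If $y_e(a_0)=0$, then $y_e$ is constant, so $x_e+\ln(1+y_e)\le\zeta(\theta^\circ)$. Take $M'=\zeta(\theta^\circ)$. □
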